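\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Optimal Width of Off-policy Confidence Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how narrow an assumption-free confidence sequence for off-policy evaluation can be, in each individual environment, at finite sample sizes and for any horizon. The answer is an explicit function of the tail of the importance weighted reward and the efficient variance of its clipped version. No valid procedure improves on it, even one designed for the environment at hand. Given an accurate reward predictor, one explicit confidence sequence attains it, up to a universal constant and an iterated logarithm in the sample size. No bound or moment condition on the importance weights is needed. We also find the price of choosing the predictor among $M$ candidates, and the sample complexity of gated deployment. Finally, we show that MOPE, the original algorithm for this problem, has width $t^{-1/3+o(1)}$.
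\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) uses data logged by one policy $h$ to estimate the value of another policy $\pi$. When the result decides whether $\pi$ goes into production, one wants a confidence bound that can be inspected after every observation, that is, a confidence sequence (CS). \citet{kmr} introduced CSs for contextual bandit OPE by betting against each candidate value, with side bets on quantities whose mean is known. They proved coverage, gave a streaming algorithm called MOPE, and left the width as an open problem.

Width determines how long a good policy waits for approval. Asymptotic theory suggests a width of about $\sigma/\sqrt t$, where $\sigma^2$ is the efficient variance. With large importance weights this can be wrong in either direction. Short intervals can exist when $\sigma=\infty$, and exponentially many episodes can be necessary when $\sigma=0$. This paper finds the quantity that replaces $\sigma/\sqrt t$.

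Our setting is episodic. An episode is a sequence $(x_1,a_1,\ldots,x_H,a_H,r)$ of observations and actions in standard Borel spaces, followed by a reward $r\in[0,1]$. Actions are drawn from the known policy $h$. Everything else is drawn from an unknown \emph{environment}. Policies and environments may depend on the whole history, and contextual bandits are the case $H=1$. We identify an environment with the law $P$ of an episode under $h$, and we observe iid episodes. For $\pi\ll h$, write
\[
w=\prod_{k=1}^H\frac{\pi(a_k\mid x_1,\ldots,x_k)}{h(a_k\mid x_1,\ldots,x_k)},\qquad G=wr,\qquad V=V(P)=\E_P[G],
\]
so that $V$ is the value of $\pi$. We study lower endpoints $L$ and their gap $V-L$. As in \cite{kmr}, upper endpoints come from replacing $r$ by $1-r$. Our results are the following.

\begin{itemize}
\item In every environment, every valid procedure has a gap of at least an explicit quantity $\omega$ (Theorem~\ref{thm:lower}).
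\item One tuning-free CS attains $\omega$ when its reward predictor is accurate, and is valid regardless (Theorem~\ref{thm:upper}). Whatever a competitor can certify, it certifies with a constant factor more data, up to an iterated logarithm. The constant does not depend on the environment, the policies or the horizon.
\item Choosing among $M$ predictors amounts to leaving the $\ln M$ largest weighted rewards unpredicted, and this price is unavoidable (Theorem~\ref{thm:learning}).
\item The same CS is instance-optimal for gated deployment (Theorem~\ref{thm:gate}).
\item MOPE has gap $t^{-1/3+o(1)}$, and no choice of its common bets reaches the iterated logarithm rate (Theorem~\ref{thm:mope}).
\end{itemize}

Throughout, $\alpha\le 1/20$, $a\wedge b=\min(a,b)$, $\|\cdot\|$ is the $L^2(P)$ norm, and $C$ is a universal constant that may change between occurrences. Proofs are deferred to Appendix~\ref{app:proofs}.

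\section{Background: Efficient Variance}

Let $\X_k$ and $\A_k$ be the $\sigma$-fields generated by the episode up to $x_k$ and up to $a_k$. Let $\A_0$ be trivial, and let $\X_{H+1}$ contain the whole episode. A square integrable function $T$ of the episode splits into orthogonal martingale increments:
\begin{equation}
\label{eq:doob}
T-\E T=\sum_{k=1}^H\big(\E[T|\A_k]-\E[T|\X_k]\big)+\sum_{k=0}^H\Delta_k,
\qquad \Delta_k=\E[T|\X_{k+1}]-\E[T|\A_k].
\end{equation}
The first sum is noise created by the actions. Because $h$ is known, a control variate can cancel it. The second sum is created by the environment, and we put
\[
\sigma(T)^2=\sum_{k=0}^H\E\Delta_k^2 .
\]
The map $T\mapsto\sigma(T)$ is a seminorm with $\sigma(T)\le\|T\|$. When $G\in L^2$, the number $\sigma(G)^2$ is the asymptotic efficiency bound for $V$, attained by doubly robust estimation with the true action values \cite{robins,jiangli,kallusuehara}.

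\section{A Finite-sample Efficiency Bound}

\begin{definition}
A possibly randomized function $L$ of $t$ episodes is \emph{valid} if $\Pr_P(L\le V(P))\ge1-\alpha$ in every environment $P$. A sequence $(L_t)$ is a \emph{lower CS} if $\Pr_P(\forall t: L_t\le V(P))\ge 1-\alpha$ in every environment $P$.
\end{definition}

Let $\sigma_b=\sigma(G\wedge b)$ be the efficient standard deviation of the clipped reward. Our benchmark is
\begin{equation}
\label{eq:omega}
\omega(\varepsilon)=\min_{b\ge0}\Big\{\E(G-b)_++\varepsilon b+\sqrt\varepsilon\,\sigma_b\Big\}.
\end{equation}
The minimum exists by continuity. The function $\omega$ is concave, nondecreasing and at most $V$, and it tends to $0$ with $\varepsilon$.

It will be evaluated at $\varepsilon\approx\ln(1/\alpha)/t$. Minimizing the first two terms alone gives the part of $V$ carried by the fraction $\varepsilon$ of episodes with the largest $G$. These episodes are too rare to be vouched for. The third term is the usual efficient error, computed after clipping.

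\begin{theorem}
\label{thm:lower}
Let $t\ge\ln(1/\alpha)$ and $\varepsilon=\ln(1/\alpha)/(150t)$. For every environment $P$ and every valid $L$ based on $t$ episodes,
\[
\Pr\nolimits_P\big(V-L\ge\omega(\varepsilon)\big)\ge\sqrt\alpha
\qquad\text{and}\qquad
\Pr\nolimits_P\big(V-L\ge\tfrac12\omega(\varepsilon)\big)\ge1-\alpha^{2/5}.
\]
\end{theorem}

The bound holds at $P$ itself, with no supremum over a neighborhood. The procedure $L$ may be designed with full knowledge of $P$, provided that it remains valid elsewhere.

\section{Main Betting Strategy: WOPE}

We build our strategy, Winsorized OPE (WOPE), in three steps. A \emph{level} is a number $2^j$ with $j\in\mathbb Z$.

\subsection{Side bets with a stop-loss}

A \emph{predictor} $f$ supplies, for each level $c$ and step $k$, an $\A_k$-measurable guess $f_k^c\in[0,c]$ of the clipped reward $G\wedge c$. Its error is
\[
\err_c(f)^2=\sum_{k=1}^H\E\Var\big(f_k^c-\E[G\wedge c\,|\,\A_k]\;\big|\;\X_k\big).
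\]
We call $f$ \emph{exact} if this vanishes at every level. Any model of the environment yields a predictor, and so does regression on the bounded target $G\wedge c$. In a contextual bandit with binary rewards, a reward model $q(x,a)$ yields $f^c_1=(w\wedge c)\,q(x,a)$, which is exact when $q$ is the mean reward.

Since $h$ is known, we can compute the martingale
\[
N_k=\sum_{j\le k}\big(f_j^c-\E[f_j^c|\X_j]\big).
\]
It has mean zero in every environment, but its range can be of order $Hc$. We therefore freeze it the first time that $|N_k|>2c$, and call its final value $N^c(f)$. This removes the horizon from the range at a constant cost in variance.

\begin{lemma}
\label{lem:stop}
In every environment, $\E N^c(f)=0$, $|N^c(f)|\le3c$, and
\[
\Var\big(G\wedge c-N^c(f)\big)\le9\big(\sigma_c^2+\err_c(f)^2\big).
\]
\end{lemma}

\subsection{Choosing among predictors}

Suppose that we are given a set $\mathcal F$ of $M\ge1$ predictors. Splitting the initial wealth among them would add $\ln M$ to $\ln(1/\alpha)$. That is wasteful, since every side bet is known to be fair and only its variance needs to be learned. For episode $i$ we use instead
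\begin{equation}
\label{eq:ew}
\bar N_i^c=\sum_{f\in\mathcal F}p_i^c(f)N_i^c(f),\qquad
p_i^c(f)\propto\exp\Big(-\frac1{32c^2}\sum_{j<i}\big(G_j\wedge c-N_j^c(f)\big)^2\Big),
\end{equation}
where subscripts now index episodes.

\subsection{Betting at every scale}

For levels $c\le b$, let $Z_i=G_i\wedge b-\bar N_i^c$. Write $\bar Z_t$ for the mean of $Z_1,\ldots,Z_t$ and $\hat\sigma_t^2=\frac1t\sum_{i\le t}(Z_i-\bar Z_t)^2$. For each level $s\ge8b$, we open an account that bets the constant fraction $1/s$ on $Z_i$. Its threshold on log wealth is
\[
\ell(b,c,s)=\ln\frac4\alpha+2\sum_{u\in(b,c,s)}\ln\big(3+|\log_2u|\big).
\]
As in \cite{kmr}, a quadratic lower bound on log wealth gives an explicit endpoint. WOPE reports the best of these endpoints:
\begin{equation}
\label{eq:wope}
L_t=\max\bigg(0,\ \sup_{c\le b\le s/8}\Big\{\bar Z_t-\frac{2\hat\sigma_t^2}{s}-\frac{2s\,\ell(b,c,s)}{t}\Big\}\bigg).
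\end{equation}

To state the guarantee, let $G^*(u)=\inf\{b\ge0:P(G>b)\le u\}$ be the upper quantile function of $G$. Define
\begin{gather*}
\rho_b(\delta)^2=\int_0^\delta\big(G^*(u)\wedge b\big)^2du,\\
\omega(\varepsilon,\delta)=\min_{b\ge0}\Big\{\E(G-b)_++\varepsilon b+\sqrt\varepsilon\,\big(\sigma_b+\rho_b(\delta)\big)\Big\}.
\end{gather*}
Thus $\rho_b(\delta)^2$ is the second moment carried by the top fraction $\delta$ of clipped rewards, and $\omega(\varepsilon,0)=\omega(\varepsilon)$. Finally, let $e_b$ be the supremum of $\min_{f\in\mathcal F}\err_c(f)$ over levels $c<2b$, and put
\[
\varepsilon_t(v)=\frac{\ln(1/\alpha)+\ln\ln(3t/v)}{t},\qquad\delta_t=\frac{\ln M}{t}.
\]

\begin{theorem}
\label{thm:upper}
For any $\mathcal F$, the sequence \eqref{eq:wope} is a lower CS. Moreover, in every environment, with probability at least $1-\alpha$, for all $t\ge\ln M$, all $v\in(0,1]$ and all real $b\ge v$,
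\begin{equation}
\label{eq:oracle}
V-L_t\le\E(G-b)_++C\varepsilon_t(v)\,b+C\sqrt{\varepsilon_t(v)}\,\big(\sigma_b+\rho_b(\delta_t)+e_b\big).
\end{equation}
In particular, if $\mathcal F$ contains an exact predictor, then on this event
\[
L_t\ge V-\omega\big(C\varepsilon_t(v),\delta_t\big)\quad\text{whenever the right side is at least }v.
\]
\end{theorem}

Validity also holds if $h$ and $\mathcal F$ change predictably between episodes. To obtain \eqref{eq:oracle} up to time $n$ for all $v\ge v_0$, it is enough to keep the levels $b,c\in[v_0/n,2n]$. Each pair $(b,c)$ needs two running sums, and each $c$ needs $M$ weights.

The tail term in \eqref{eq:oracle} has coefficient exactly one. This is what makes WOPE optimal in sample size. With heavy tails, a constant factor lost in width could cost an arbitrarily large factor in data.

\begin{corollary}
\label{cor:main}
Suppose that, in environment $P$, some valid procedure using $n\ge\ln(1/\alpha)$ episodes reports at least $v>0$ with probability greater than $1-\sqrt\alpha$. Run WOPE with one exact predictor. With probability at least $1-\alpha$, it has $L_t\ge v$ at every $t$ such that
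\[
t\ge Cn\Big(1+\frac{\ln\ln(3t/v)}{\ln(1/\alpha)}\Big).
\]
\end{corollary}

Indeed, Theorem~\ref{thm:lower} forces $V-v\ge\omega(\ln(1/\alpha)/(150n))$, and Theorem~\ref{thm:upper} then applies. An iterated logarithm in $t$ is unavoidable for a CS, already for on-policy Bernoulli rewards \cite{farrell}. For a fixed $t$ and a procedure tuned to $P$, one triple $(b,c,s)$ suffices, and the same proof gives the gap $\omega(C\ln(1/\alpha)/t)$. So \eqref{eq:omega} is the optimal fixed-sample gap, up to a universal constant in its argument.

\section{Extensions}

\subsection{The Price of Learning a Reward Predictor}

By Theorem~\ref{thm:upper}, not knowing which of $M$ predictors is exact costs the term $\rho_b(\ln M/t)$. The next result shows that this term is necessary around every environment with continuous contexts. Subscripts on $\omega$ indicate the environment.

\begin{theorem}
\label{thm:learning}
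Let $\alpha\le e^{-10}$, $M\ge2$ and $t\ge\max(\ln M,\ln(1/\alpha))$. Put $\varepsilon=\ln(1/\alpha)/t$ and $\delta=\ln M/t$. Suppose that the law of $(x_1,\ldots,a_H)$ under $P$ has no atoms. Then $P$ belongs to a set $\mathcal P$ of at most $M$ environments with the following properties.
\begin{enumerate}
\item[(i)] Every $P'\in\mathcal P$ has $\omega_{P'}(\varepsilon,\delta)\le2\omega_P(\varepsilon,\delta)$.
\item[(ii)] For every valid $L$ based on $t$ episodes, some $P'\in\mathcal P$ has
\[
\Pr\nolimits_{P'}\big(V(P')-L\ge\omega_P(\varepsilon,\delta)/C\big)\ge\sqrt\alpha .
\]
\end{enumerate}
\end{theorem}

Given the exact predictors of the members of $\mathcal P$, WOPE matches (ii) on all of $\mathcal P$, up to a constant and the iterated logarithm.

\subsection{Gated Deployment}

A \emph{gate} is a stopping time at which $\pi$ is approved. It is valid if it ever opens with probability at most $\alpha$ in each environment where $\pi$ is no better than $h$. Let $\Delta=\E[wr-r]$ be the improvement of $\pi$ over $h$. The score $G^{gd}=1-r+wr$ is nonnegative and has mean $1+\Delta$. Run WOPE on $G^{gd}$ and open the gate once $L_t>1$.

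Define $\omega^{gd}$ by \eqref{eq:omega} with $G^{gd}$ in place of $G$. For $\Delta>0$, let
\[
\varepsilon_*=\sup\{\varepsilon:\omega^{gd}(\varepsilon)<\Delta\}.
\]

\begin{theorem}
\label{thm:gate}
This gate is valid. If $\Delta>0$ and it uses one exact predictor for $G^{gd}$, then with probability at least $1-\alpha$ it opens within
\[
C\,\frac{\ln(1/\alpha)+\ln\ln(3/\varepsilon_*)}{\varepsilon_*}
\]
episodes. Conversely, suppose that there is some environment in which $\pi$ is worse than $h$ by $\gamma>0$. Then every valid gate is still closed after $\ln(1/\alpha)/(C_\gamma\varepsilon_*)$ episodes with probability at least $\sqrt\alpha$, where $C_\gamma$ depends only on $\gamma$.
\end{theorem}

For contextual bandits, $\gamma$ can be the total variation distance between $\pi(\cdot|x)$ and $h(\cdot|x)$ at any one context $x$, however rare.

\subsection{Common Bets and the Width of MOPE}

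MOPE keeps a single account for each endpoint, with bets shared by all candidate values. We now show what this costs. Let $H=1$, $w\le w_{\max}$ and $z_i(v)=(w_i-1,\,w_ir_i-v)$. The bets $\lambda_i$ are predictable and lie in the triangle
\[
\mathcal C=\big\{\lambda\in\mathbb R^2:\lambda_2\ge0,\ \lambda_1+\lambda_2\le\tfrac12,\ \lambda_1(1-w_{\max})+\lambda_2\le\tfrac12\big\}.
\]
The wealth against $v\in[0,1]$ is $K_t(v)=\prod_{i\le t}(1+\lambda_i^\top z_i(v))$. It is shown in \cite{kmr} that each factor is at least $1/2$ and that, with $\kappa=4\ln2-2$,
\[
\ln K_t(v)\ge F_t(v):=\sum_{i\le t}\Big(\lambda_i^\top z_i(v)-\kappa\big(\lambda_i^\top z_i(v)\big)^2\Big).
\]
The lower endpoint $v_t$ is the largest $v\in[0,1]$ rejected by time $t$, or $0$ if there is none. A general \emph{common-bet CS} rejects $v$ when $K_t(v)\ge2/\alpha$. MOPE \cite[Algorithm 2]{kmr} rejects $v$ when $F_t(v)\ge\ln(2/\alpha)$, and it bets against its current endpoint:
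\begin{equation}
\label{eq:mopebet}
\lambda_{t+1}=\argmax_{\lambda\in\mathcal C}\sum_{i\le t}\Big(\lambda^\top z_i(v_t)-\kappa\big(\lambda^\top z_i(v_t)\big)^2\Big).
\end{equation}

\begin{theorem}
\label{thm:mope}
Suppose that the covariance matrix of $(w,wr)$ is nonsingular. Each of the following holds with probability at least $1-\alpha/2$.
\begin{enumerate}
\item[(a)] For any given common-bet CS, $v_t<V$ for all $t$ and $\sum_t\big(t(V-v_t)\big)^{-2}<\infty$. In particular, $V-v_t\ge\sqrt{\ln t/t}$ infinitely often.
\item[(b)] For MOPE, $V-v_t=t^{-1/3+o(1)}$.
\end{enumerate}
\end{theorem}

MOPE's early bets are too large for candidates close to $V$. The wealth they lose must be won back before those candidates can be rejected, which slows the endpoint and keeps later bets too large as well. Coverage is unaffected. In the same setting, WOPE has gap $O(\sqrt{\ln\ln t/t})$ with any predictor.

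\section{Related Work}

The closest successor of \cite{kmr} is \citet{wswrkm}. They remove the need for $w_{\max}$, allow adaptive logging, and obtain widths that adapt to the empirical variance, including iterated logarithm rates. Their doubly robust scores truncate the predictor at a level chosen by the user, and their widths are not matched by instance-wise lower bounds. \citet{sakhi} and \citet{ryu} bound the gap by smoothed moments of $wr$. Their lower confidence bounds depend on $wr$ alone, so they cannot in general reach the efficient variance. For the mean of one bounded or nonnegative variable, sharp betting intervals are studied in \cite{wsr,orabonajun,ming}, and instance-wise lower bounds appear in \cite{shekhar}. Those settings have no side bets.

Finite-sample lower bounds for contextual OPE have mostly concerned mean squared error under moment conditions, in a minimax \cite{wad} or local minimax \cite{mou,leema} sense. The last two papers also quantify the cost of learning the reward model, and \cite{leema} learns it online. It is known that poor overlap can rule out root-$t$ estimation \cite{khantamer}, and that the sample size needed for importance sampling is not governed by the variance \cite{chatterjee}.

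Several ingredients of our proofs are borrowed. Clipping followed by an empirical Bernstein bound appears in \cite{bottou,thomas}, and clipped weights are combined with reward models in \cite{su}. The union bound over geometric bets is a form of stitching \cite{howard}. Bounding interval length through a nearby alternative follows \cite{donoholiu,low}. \citet{dang} use a trimming bias plus a trimmed standard deviation as an instance-wise benchmark for ordinary mean estimation. To our knowledge, the benchmark \eqref{eq:omega}, the matching horizon-free bounds, the learning term $\rho_b$ and the rate of MOPE are new.

\section{Examples}

\paragraph{Bounded weights.} Taking $b=w_{\max}$ gives
\[
\omega(\varepsilon,\delta)\le\sigma(G)\sqrt\varepsilon+w_{\max}\big(\varepsilon+\sqrt{\varepsilon\delta}\big).
\]
Both the range and the number of predictors enter only at order $1/t$.

\paragraph{When is root-$t$ width possible?} For $H=1$, we have $\omega(\varepsilon)=O(\sqrt\varepsilon)$ if and only if
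\[
\E\Var(G|x,a)<\infty\qquad\text{and}\qquad P(G>b)=O(b^{-2}).
\]
For sufficiency, take $b=\varepsilon^{-1/2}$ and use $\sigma_b^2\le\frac14+\E\Var(G|x,a)$. For necessity, the minimizers $b_\varepsilon$ in \eqref{eq:omega} satisfy $b_\varepsilon=O(\varepsilon^{-1/2})$ and $\E(G-b_\varepsilon)_+=O(\sqrt\varepsilon)$. Hence $\E(G-b)_+=O(1/b)$, which gives the tail condition. Also $\sigma_{b_\varepsilon}=O(1)$ and $G\wedge b_\varepsilon\to G$ in $L^1$, so Fatou's lemma gives the variance condition. A finite efficient variance is therefore not enough.

\paragraph{Heavy tails.} If $P(G>b)\asymp b^{-p}$ for large $b$, with $1<p<2$, the first two terms of \eqref{eq:omega} already force $\omega(\varepsilon)\gtrsim\varepsilon^{1-1/p}$. The zero predictor attains this order in \eqref{eq:oracle} with $b=\varepsilon^{-1/p}$. A perfect reward model then improves the width by at most a constant factor.

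\paragraph{Long horizons.} Let $h$ be uniform on two actions, let $\pi$ be deterministic and let $r=1$. Then $\sigma(G)=0$. Yet $\E(G\wedge b)\le2^{-H}b$, so $\omega(\varepsilon)=V=1$ for all $\varepsilon\ge2^{-H}$. Order $2^H\ln(1/\alpha)$ episodes are needed to reliably certify any positive value, even with a perfect model in hand.

\section{Conclusions}

The best width for off-policy inference in a given environment is described by \eqref{eq:omega}. It is attained by clipping the weighted reward, predicting the clipped value, and betting at every scale.

The results have limits. We have not optimized the constants or run experiments. Optimality is proved for a fixed logging policy, against procedures that are valid in all environments, so Markov or smoothness assumptions may allow shorter intervals. Attaining $\omega$ requires an accurate predictor among the candidates, and Theorem~\ref{thm:learning} shows that some requirement of this kind is necessary.

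\appendix

\section{Proofs}
\label{app:proofs}

Let $D(P,Q)^2=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Recall that $D$ is a metric, that it does not increase when the same map is applied to both laws, and that $D^2$ is at most the total variation distance and at most $\frac12\KL$. A mixture of two environments is an environment, since the conditional law of each action given the past is still $h$.

\subsection{Main Lemma}

\begin{lemma}
\label{lem:main}
For every environment $P$ and $\varepsilon\in(0,\frac14]$, there is an environment $P'$ with $D(P,P')^2\le12\varepsilon$ and $V(P')\le V(P)-\omega(\varepsilon)$.
\end{lemma}

\begin{proof}
We erase the largest weighted rewards and then tilt the environment.

\emph{Erasing.} Let the environment draw an independent uniform variable together with $r$. This does not change $\sigma_b$. Put $b=G^*(4\varepsilon)$, and choose an event $E$ with $P(E)=4\varepsilon$ and $\{G>b\}\subseteq E\subseteq\{G\ge b\}$. Setting $r=0$ on $E$ turns $G$ into $T=G\wedge b-b\,\I_E\in[0,b]$. With $\sigma=\sigma(T)$, we have
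\begin{equation}
\label{eq:erase}
\E T=V-\E(G-b)_+-4\varepsilon b,\qquad\sigma\ge\sigma_b-2b\sqrt\varepsilon .
\end{equation}

\emph{Tilting.} Let $\Delta_k$ be the increments of $T$ in \eqref{eq:doob}, so that $|\Delta_k|\le b$. Put $\eta=\min(2\sqrt\varepsilon/\sigma,\,1/(2b))$, or $\eta=0$ if $\sigma=0$. Define $Q$ by
\[
\frac{dQ}{dP}=\Lambda=\prod_{k=0}^H(1-\eta\Delta_k).
\]
The $k$th factor is positive, is $\X_{k+1}$-measurable, and has mean one given $\A_k$. Hence $Q$ changes only the draws made by the environment. Since $-\ln(1-y)\le y+y^2$ for $|y|\le\frac12$,
\begin{equation}
\label{eq:kl}
\KL(P\|Q)\le\eta^2\sigma^2\le4\varepsilon .
\end{equation}
Let $s_k=\E_P[\Delta_k^2|\A_k]$ and $S=\sum_ks_k$, so that $\E_PS=\sigma^2$. Under $Q$, the first sum in \eqref{eq:doob} still has mean zero, and $\E_Q[\Delta_k|\A_k]=-\eta s_k$. Therefore
\[
\E_PT-\E_QT=\eta\,\E_QS .
\]
We need a lower bound on $\E_QS$ that is free of $H$. Orthogonality gives $\E_P[\sum_{j\ge k}s_j|\A_k]\le\Var_P(T|\A_k)\le b^2/4$, and so
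\[
\E_PS^2\le2\,\E_P\sum_ks_k\sum_{j\ge k}s_j\le b^2\sigma^2/2 .
\]
Also $(1-y)_+^2\le2(y-1-\ln y)$ for $y>0$, so $\E_P(1-\Lambda)_+^2\le2\eta^2\sigma^2$ by \eqref{eq:kl}. By Cauchy--Schwarz,
\[
\E_QS\ge\E_PS-\E_P[(1-\Lambda)_+S]\ge\sigma^2(1-\eta b)\ge\sigma^2/2 .
\]
Since $\sigma^2/(4b)\ge\sigma\sqrt\varepsilon-\varepsilon b$, each possible value of $\eta$ gives
\begin{equation}
\label{eq:tilt}
\E_PT-\E_QT\ge\eta\sigma^2/2\ge\sigma\sqrt\varepsilon-\varepsilon b .
\end{equation}

\emph{Conclusion.} Let $P_0$ and $P'$ be the laws of the episode under $P$ and $Q$, respectively, after $r$ is set to zero on $E$. By \eqref{eq:erase} and \eqref{eq:tilt},
\[
V(P)-V(P')=V-\E_QT\ge\E(G-b)_++\varepsilon b+\sqrt\varepsilon\,\sigma_b\ge\omega(\varepsilon).
\]
Finally, $D(P,P')\le D(P,P_0)+D(P_0,P')\le\sqrt{4\varepsilon}+\sqrt{2\varepsilon}\le\sqrt{12\varepsilon}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

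\begin{proof}
Take $P'$ from Lemma~\ref{lem:main}, and let $B=\{L\le V(P')\}$. Validity gives $\Pr_{P'}(B^c)\le\alpha$. Since $12\varepsilon\le0.08$, the Hellinger affinity of the $t$-fold products is at least $(1-12\varepsilon)^t\ge\alpha^{1/10}$. Splitting the affinity over $B$ and $B^c$ and applying Cauchy--Schwarz,
\begin{equation}
\label{eq:affinity}
\alpha^{1/10}\le\sqrt{\Pr\nolimits_P(B)}+\sqrt\alpha .
\end{equation}
For $\alpha\le1/20$ we have $\alpha^{1/10}-\alpha^{1/2}\ge\alpha^{1/4}$. Hence $\Pr_P(B)\ge\sqrt\alpha$, which is the first claim.

For the second, let $P''=(P+P')/2$, so that $V(P'')\le V-\omega(\varepsilon)/2$. In terms of densities $p$ and $p'$,
\[
\chi^2(P\|P'')=\int\frac{(p-p')^2}{2(p+p')}\le\int\big(\sqrt p-\sqrt{p'}\big)^2\le24\varepsilon .
\]
Cauchy--Schwarz and validity at $P''$ now give
\[
\Pr\nolimits_P\big(L>V(P'')\big)\le\sqrt{\alpha(1+24\varepsilon)^t}\le\alpha^{2/5}.\qedhere
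\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stop}}

\begin{proof}
The martingale $N_k$ has increments in $[-c,c]$, which gives the first two claims. Let $T=G\wedge c$ and $R=T-\E T-N_H$, where $N_H$ is not frozen. By \eqref{eq:doob} and orthogonality, $\E R^2=\sigma_c^2+\err_c(f)^2$.

Let $B_k\in\A_k$ be the event that freezing occurs at step $k$. We have $\E[R|\A_k]=\E[T|\A_k]-\E T-N_k$. On $B_k$, where $|N_k|>2c$, it follows that
\[
|T-\E T-N_k|\le|N_k|+c\le3(|N_k|-c)\le3\,\big|\E[R|\A_k]\big| .
\]
By Jensen's inequality, $\E[(T-\E T-N^c(f))^2;B_k]\le9\,\E[R^2;B_k]$. If freezing never occurs, then $T-\E T-N^c(f)=R$. Summing over these disjoint events proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We use only that $G\ge0$ and $V=\E G\le2$. By Ville's inequality, a nonnegative supermartingale started at one ever reaches $e^\ell$ with probability at most $e^{-\ell}$. Hence each of the following holds for all $t$, with probability at least $1-e^{-\ell}$.
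\begin{enumerate}
\item[(A)] If $Y_i$ has nonpositive conditional mean and $|Y_i|\le s/2$, then $\sum_{i\le t}Y_i\le\frac1s\sum_{i\le t}Y_i^2+s\ell$. Here we use $\prod_i(1+Y_i/s)$ and $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$.
\item[(B)] If $Y_i\in[0,u]$ are iid, then $\sum_{i\le t}Y_i\le2t\,\E Y_1+u\ell$. Here we use $\E e^{Y_1/u}\le e^{2\E Y_1/u}$.
\end{enumerate}
Since $\sum_{j\in\mathbb Z}(3+|j|)^{-2}<1$, the numbers $e^{-\ell(b,c,s)}$ sum to at most $\alpha/4$.

\emph{Coverage.} Fix a triple and write $\ell=\ell(b,c,s)$. The variables $Y_i=Z_i-V\wedge b$ have nonpositive conditional mean, and $|Y_i|\le4b\le s/2$. By (A), their average satisfies $\bar Y\le(\hat\sigma_t^2+\bar Y^2)/s+s\ell/t$. If $\bar Y\ge0$, then $\bar Y^2/s\le\bar Y/2$. In every case,
\[
\bar Z_t-V\le\bar Y\le2\hat\sigma_t^2/s+2s\ell/t .
\]
A union bound over triples shows that $(L_t)$ is a lower CS.

\emph{The gap of one account.} We apply (A) or (B) four times for each triple, so the bounds below hold simultaneously with probability at least $1-\alpha$. First, the preceding argument with $Y_i=\E[G\wedge b]-Z_i$ gives
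\begin{equation}
\label{eq:onegap}
V-L_t\le\E(G-b)_++4\hat\sigma_t^2/s+4s\ell/t .
\end{equation}
To bound $\hat\sigma_t$, let $f\in\mathcal F$ minimize $\err_c$. Put $T_i=G_i\wedge c$, $m=\E T_1\in[0,c]$, $Y_i=\bar N_i^c-N_i^c(f)$, and
\[
U=\sum_{i\le t}(T_i-m-\bar N_i^c)^2,\qquad U_f=\sum_{i\le t}\big(T_i-m-N_i^c(f)\big)^2 .
\]
The function $\exp(-y^2/(32c^2))$ is concave on $[-4c,4c]$. Exponential weights with rate $\eta$ on an $\eta$-exp-concave loss has regret at most $(\ln M)/\eta$ \cite[Section 3.3]{cbl}. Applied to \eqref{eq:ew}, this says
\[
U-U_f-2m\sum_{i\le t}Y_i\le32c^2\ln M .
\]
The $Y_i$ have conditional mean zero, with $|Y_i|\le6c$ and $\sum_iY_i^2\le2(U+U_f)$. By (A) with $12c$ in place of $s$, we get $2m\sum_iY_i\le(U+U_f)/3+24c^2\ell$. Hence
\[
U\le2U_f+48c^2\ln M+36c^2\ell .
\]
By (B) and Lemma~\ref{lem:stop}, $U_f\le18t(\sigma_c^2+\err_c(f)^2)+16c^2\ell$. Finally,
\[
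t\hat\sigma_t^2\le\sum_{i\le t}(Z_i-m)^2\le2U+2\sum_{i\le t}(G_i\wedge b-G_i\wedge c)^2,
\]
and (B) bounds the last sum. Altogether,
\begin{equation}
\label{eq:varbound}
\hat\sigma_t\le C\Big(\sigma_c+\err_c(f)+\|G\wedge b-G\wedge c\|+c\sqrt{\delta_t}+b\sqrt{\ell/t}\Big).
\end{equation}

\emph{Choosing the account.} Now let $b\ge v$ be real, and write $\varepsilon=\varepsilon_t(v)\ge1/t$, $\delta=\delta_t\le1$ and $\rho=\rho_b(\delta)$. We may assume that $b\le t$, since otherwise \eqref{eq:oracle} follows from $L_t\ge0$. Put $c_0=b\wedge G^*(\delta)$, or $c_0=b$ if $\delta=0$. As $G^*$ is nonincreasing,
\[
\|G\wedge b-G\wedge c_0\|\le\rho,\qquad c_0\sqrt\delta\le\rho .
\]
Round $b$ and $\max(c_0,b/t)$ up to the nearest levels $\bar b$ and $\bar c$, so that $c_0\le\bar c\le\bar b<2b$. With $\beta=\E[G\wedge\bar b-G\wedge b]$, we have
\[
\E(G-\bar b)_+=\E(G-b)_+-\beta,\qquad\|G\wedge\bar b-G\wedge b\|^2\le b\beta .
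\]
It follows that $\|G\wedge\bar b-G\wedge\bar c\|$ and $|\sigma_{\bar c}-\sigma_b|$ are both at most $\rho+\sqrt{b\beta}$. Also $\bar c\sqrt\delta\le2\rho+2b\sqrt\varepsilon$.

Every level $s\in[8\bar b,24\bar b\sqrt t]$ satisfies $\ell(\bar b,\bar c,s)\le Ct\varepsilon$. By \eqref{eq:varbound} and $|Z_i|\le4\bar b$, the pair $(\bar b,\bar c)$ therefore has
\[
\hat\sigma_t\le S:=\min\Big(4\bar b,\ C\big(\sigma_b+e_b+\rho+\sqrt{b\beta}+b\sqrt\varepsilon\big)\Big).
\]
Let $s$ be the smallest level that is at least $8\bar b+S/\sqrt\varepsilon$. It lies in the range above, and \eqref{eq:onegap} gives
\[
V-L_t\le\E(G-b)_+-\beta+C\varepsilon b+C\sqrt\varepsilon\,(\sigma_b+e_b+\rho)+C\sqrt{\varepsilon b\beta}.
\]
Since $C\sqrt{\varepsilon b\beta}\le\beta+C^2\varepsilon b/4$, this proves \eqref{eq:oracle}.

For the last claim, take $C\ge1$ as in \eqref{eq:oracle}, and let $b$ attain $\omega=\omega(C^2\varepsilon,\delta)$. Then $\omega\ge\E(G-b)_+\ge V-b$. Thus $V-\omega\ge v$ implies $b\ge v$, and \eqref{eq:oracle} applies with $e_b=0$.
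\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}

\begin{proof}
Let $\ell=\ln(1/\alpha)$, let $b$ attain $\omega(\varepsilon)$, and put $\rho=\rho_b(\delta)$. Then $\omega(\varepsilon,\delta)\le\omega(\varepsilon)+\sqrt\varepsilon\rho$. If $\sqrt\varepsilon\rho\le100\,\omega(\varepsilon)$, take $\mathcal P=\{P\}$ and apply Theorem~\ref{thm:lower}, using $\omega(\varepsilon)\le150\,\omega(\varepsilon/150)$. Otherwise,
\begin{equation}
\label{eq:case}
\sigma_b\le\rho/100,\qquad b\sqrt\varepsilon\le\rho/100,\qquad\omega(\varepsilon,\delta)\le2\sqrt\varepsilon\rho .
\end{equation}

\emph{The family.} Put $d=\lfloor\log_2M\rfloor$ and $p=1/(2t)$, so that $\delta/3\le dp\le\delta$. Let $X=\E[G\wedge b|\A_H]$, with upper quantile function $X^*$. The map $Y\mapsto(\int_0^{dp}|Y|^*(u)^2du)^{1/2}$ is a norm bounded by $\|Y\|$, and $\|G\wedge b-X\|\le\sigma_b$. Hence
\[
\Big(\int_0^{dp}X^*(u)^2du\Big)^{1/2}\ge\rho/\sqrt3-\sigma_b\ge\rho/3 .
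\]
As there are no atoms, we can cut the top fraction $dp$ of the values of $X$, in decreasing order, into cells $B_1,\ldots,B_d\in\A_H$ of probability $p$ each. Put $m_j=\E[G\wedge b;B_j]$, so that $pX^*(jp)\le m_j\le pb$. By \eqref{eq:case},
\begin{equation}
\label{eq:masses}
m_j^2\le\frac{p\rho^2}{10^4\ell},\qquad
\sum_jm_j^2\ge p\int_p^{dp}X^*(u)^2du\ge p\Big(\frac{\rho^2}9-pb^2\Big)\ge\frac{p\rho^2}{10}.
\end{equation}
For $J\subseteq\{1,\ldots,d\}$, obtain $P_J$ from $P$ by lowering the reward on $\bigcup_{j\in J}B_j$ so that $G$ becomes $(G-b)_+$ there. Then $V(P_J)=V-\sum_{j\in J}m_j$. Let $\mathcal P$ consist of these $2^d\le M$ environments.

Each $P_J$ lowers $G$, and does so only on an event of probability at most $\delta$. For any $b'$, this does not increase $\E(G-b')_+$ or $\rho_{b'}(\delta)$, and it increases $\sigma_{b'}$ by at most $\rho_{b'}(\delta)$. This proves (i).

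\emph{The lower bound.} Draw $J$ uniformly, and then draw $t$ episodes from $P_J$. Let $I$ index the cells that no episode visits. Each $j$ lies in $I$ with probability at least $1-pt=\frac12$. By \eqref{eq:masses} and Markov's inequality for $\sum_{j\notin I}m_j^2$, the event
\[
E=\Big\{\sum_{j\in I}m_j^2\ge p\rho^2/40\Big\}
\]
has probability at least $1/3$.

Condition on the data, on $L$ and on $J\setminus I$. Then $V(P_J)=V_0+\frac12\sum_{j\in I}\xi_jm_j$, where $V_0$ is fixed and the $\xi_j$ are independent uniform signs. If $L>V_0$, coverage fails with conditional probability at least $\frac12$. So $\Pr(L>V_0)\le2\alpha$, and $E\cap\{L\le V_0\}$ has probability at least $1/4$.

Put $n=\lfloor\ell/10\rfloor\ge1$ and $\theta=p\rho^2/(80n)$. By \eqref{eq:masses}, each $m_j^2\le\theta$. On $E$, we can therefore split $I$ greedily into $n$ groups, each with $\sum m_j^2\ge\theta$. A Rademacher sum $Y$ has $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality and symmetry, each group has $\sum\xi_jm_j\ge\sqrt\theta/2$ with conditional probability at least $3/32$.

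The groups are conditionally independent. With probability at least $\frac14(3/32)^n\ge\sqrt\alpha$, we thus have
\[
V(P_J)-L\ge n\sqrt\theta/4\ge\sqrt\varepsilon\rho/C .
\]
Some fixed $J$ has at least this probability, and \eqref{eq:case} gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gate}}

\begin{proof}
Write $G=G^{gd}$ and $\omega=\omega^{gd}$. If $b\le1$, then $\E(G-b)_+\ge\Delta$. So whenever $\omega(\varepsilon)<\Delta$, the minimizer exceeds $1$ and $\varepsilon<\Delta$. In particular, $0<\varepsilon_*\le1$, and $\omega(\varepsilon_*)=\Delta$ by continuity.

The proof of Theorem~\ref{thm:upper} applies to $G$ and gives validity. With $v=1$, it also shows that $L_t>1$ once $C\varepsilon_t(1)<\varepsilon_*$, which gives the stated opening time.

For the converse, write $\varepsilon=\varepsilon_*$, and let $P_\gamma$ be an environment with improvement $-\gamma$. We construct an environment $P''$ with nonpositive improvement whose affinity with $P$ is at least $\exp(-C_\gamma\varepsilon/10)$.

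If $\varepsilon>\gamma/400$, take $P''=\frac\gamma2P+(1-\frac\gamma2)P_\gamma$. Its affinity with $P$ is at least $\sqrt{\gamma/2}$, which suffices.

Otherwise, let $b=G^*(4\varepsilon)$. If $b<1$, set $r=0$ on $\{G>1\}$, an event of probability at most $4\varepsilon$. The resulting $P''$ has $G\le1$, and $D(P,P'')^2\le4\varepsilon$.

If $b\ge1$, repeat the proof of Lemma~\ref{lem:main}. Setting $r=0$ on $E$ now gives $T=G\wedge b-(b-1)\I_E\in[0,b]$. The only change is an extra $4\varepsilon$ in $\E T$. We obtain $P'$ with improvement at most $4\varepsilon$ and $D(P,P')^2\le12\varepsilon$. Let $P''$ mix $P'$ with $P_\gamma$, giving the latter weight $4\varepsilon/\gamma$. Its improvement is nonpositive, and $D(P,P'')^2\le30\varepsilon/\gamma\le0.08$.

In all cases, the $t$-fold affinity is at least $\alpha^{1/10}$ for $t\le\ln(1/\alpha)/(C_\gamma\varepsilon)$. Apply \eqref{eq:affinity} to the event that the gate is still closed after $t$ episodes.
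\end{proof}

\subsection{Proof of Theorem~\ref{thm:mope}}

\begin{proof}
Let $\xi_i=z_i(V)$. These vectors are bounded and iid, with mean zero and nonsingular covariance $\Sigma$. With $e=(0,1)^\top$, we have $z_i(V-g)=\xi_i+ge$. Put
\[
a=\ln\frac2\alpha,\qquad g_t=V-v_t,\qquad A_t=\sum_{i\le t}\lambda_i^\top\Sigma\lambda_i,\qquad B_t=\sum_{i\le t}\lambda_i^\top e .
\]
The martingales $\sum_{i\le t}\lambda_i^\top\xi_i$ and $\sum_{i\le t}(\lambda_i^\top\xi_i)^2-A_t$ have predictable variation $O(A_t)$. By the martingale strong law, almost surely on $\{A_t\to\infty\}$,
\begin{equation}
\label{eq:slln}
\sum_{i\le t}\lambda_i^\top\xi_i=o(A_t),\qquad\sum_{i\le t}(\lambda_i^\top\xi_i)^2=(1+o(1))A_t .
\end{equation}

We work on the event $\sup_tK_t(V)<2/\alpha$, which has probability at least $1-\alpha/2$ by Ville's inequality, and we discard null sets. Since $K_t(v)$ is nonincreasing in $v$, no $v\ge V$ is ever rejected. So $g_t$ is positive and nonincreasing. Implied constants below may depend on the sample path.

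\medskip\noindent\emph{Part (a).} On the bounded range of $\lambda_i^\top\xi_i$, we have $\ln(1+y)\le y-\theta y^2$ for some $\theta>0$. Hence
\[
a-\ln K_t(V)\gtrsim1+A_t\qquad\text{for all }t.
\]
This follows from $\sup_t\ln K_t(V)<a$, together with \eqref{eq:slln} when $A_t$ is unbounded. Each factor of the wealth is at least $\frac12$, so $\ln K_t(V-g)\le\ln K_t(V)+2gB_t$ for $g\ge0$. If $V-g$ is rejected at time $t$, it follows that
\[
\frac1g\lesssim\frac{B_t}{1+A_t}\le\sum_{i\le t}u_i,\qquad\text{where }u_i=\frac{|\lambda_i|}{1+A_i}.
\]
Thus $1/g_t\lesssim1+\sum_{i\le t}u_i$. Moreover,
\[
\sum_iu_i^2\lesssim\sum_i\frac{A_i-A_{i-1}}{(1+A_i)^2}\le1 .
\]
Hardy's inequality, $\sum_t(\frac1t\sum_{i\le t}u_i)^2\le4\sum_iu_i^2$, gives $\sum_t(tg_t)^{-2}<\infty$. The last assertion of (a) holds because $\sum_t1/(t\ln t)$ diverges.

\medskip\noindent\emph{Part (b), step 1: $g_t\to0$ and $\lambda_t\to0$.} Let $g_\infty=\lim g_t$, and define
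\[
\Psi(\lambda,g)=g\,\lambda^\top e-\kappa\big(\lambda^\top\Sigma\lambda+g^2(\lambda^\top e)^2\big).
\]
The objective in \eqref{eq:mopebet}, divided by $t$, converges uniformly on $\mathcal C$ to the strictly concave function $\Psi(\cdot,g_\infty)$. So $\lambda_t$ converges to its maximizer $\lambda_\infty$, and $F_t(V-g)/t\to\Psi(\lambda_\infty,g)$ for every $g$.

If $g_\infty>0$, a small multiple of $e$ shows that $\Psi(\lambda_\infty,g_\infty)>0$. Then $V-g$ is eventually rejected for some $g<g_\infty$, a contradiction. Hence $g_\infty=0$ and $\lambda_\infty=0$.

\medskip\noindent\emph{Step 2: $A_t\gtrsim\ln t$.} For large $t$, only the constraint $\lambda^\top e\ge0$ can bind in \eqref{eq:mopebet}. Stationarity in the first coordinate gives $|\lambda_{t+1}|\gtrsim|\bar w_t-1|$, where $\bar w_t$ is the average weight. The almost sure central limit theorem \cite{lacey} states that
\[
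\frac1{\ln t}\sum_{i\le t}\frac1i\,\I\big[\sqrt i\,|\bar w_i-1|\ge1\big]\ \longrightarrow\ \Pr\big(|\mathcal N(0,\Var w)|\ge1\big)>0 .
\]
Each summand is at most $(\bar w_i-1)^2$, so $A_t\gtrsim\ln t$ for large $t$.

\medskip\noindent\emph{Step 3: a deterministic recursion.} By \eqref{eq:slln} and steps 1 and 2, uniformly over $0\le g\le g_{t-1}$,
\[
F_t(V-g)-a=gB_t-(1+o(1))\kappa A_t .
\]
Consequently,
\begin{equation}
\label{eq:rec}
g_t=\min\big(g_{t-1},\,(1+o(1))\,\kappa A_t/B_t\big).
\end{equation}
Cauchy--Schwarz gives $B_t\lesssim\sqrt{tA_t}$, so $g_t\gtrsim\sqrt{\ln t/t}$ by step 2. By the law of the iterated logarithm, the average of $\xi_1,\ldots,\xi_t$ is $o(g_t)$.

The unconstrained maximizer in \eqref{eq:mopebet} is therefore $g_t(\Sigma^{-1}e/(2\kappa)+o(1))$. It is eventually feasible, because $e^\top\Sigma^{-1}e>0$. Put $S_t=\sum_{i<t}g_i$ and $R_t=\sum_{i<t}g_i^2$. Both diverge, and substituting the bets gives
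\[
\kappa A_t/B_t=(1+o(1))\,R_t/(2S_t).
\]

\noindent\emph{Step 4: solving the recursion.} The ratio $R_t/S_t$ is a running weighted average of the nonincreasing sequence $(g_i)$. It is therefore nonincreasing, and it tends to zero. So \eqref{eq:rec} yields $g_t=(1+o(1))R_t/(2S_t)$, that is,
\[
\frac{R_{t+1}-R_t}{R_t}=\Big(\frac12+o(1)\Big)\frac{S_{t+1}-S_t}{S_t}.
\]
Both sides tend to zero, and summing gives $\ln R_t=(\frac12+o(1))\ln S_t$. Hence $S_{t+1}-S_t=g_t=S_t^{-1/2+o(1)}$. It follows that $S_t=t^{2/3+o(1)}$ and $g_t=t^{-1/3+o(1)}$.
\end{proof}

\end{document}
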